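\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^{\sf T}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\Cn}{\mathcal{C}_{net}}

\title{A Short Convergence Proof for the Adaptive\\
Decentralized Quasi-Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Wu and Wang that their
Adaptive Decentralized Quasi-Newton (AdaDQN) method converges at the rate
$\mathcal{O}(1/T)$ on smooth nonconvex problems, with a stepsize that does not
depend on the local-update budget. We show that event-triggered gradient
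tracking, driven by arbitrary local displacements, obeys a summed form of the
classical descent lemma. We then show that each local step of AdaDQN points
against the tracker with which the node began. These two facts give the rate
without a surrogate function, a potential function, or coupled error
recursions. The theorem and its gradient-complexity corollary are recovered
with their original hypotheses and constants. The argument also gives
convergence for a larger range of stepsizes and a uniform bound on the number
of local steps.
\end{abstract}

\section{Introduction}
In decentralized optimization, $n$ nodes that communicate along the edges of a
graph cooperate to solve
\begin{equation}\label{problem}
 \min_{\m{z}\in\R^p}\;F(\m{z}):=\frac1n\sum_{i=1}^n f_i(\m{z}),
\end{equation}
where the smooth, possibly nonconvex function $f_i$ is private to node $i$.
Gradient tracking \cite{xu2015,next,diging} solves \eqref{problem} by keeping
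at every node an estimate of the solution and an estimate of the average
gradient. Its communication cost can be reduced by taking several local steps
between exchanges \cite{lugt,kgt}, or by broadcasting only when a state has
changed appreciably \cite{etdgt}.

The AdaDQN method of Wu and Wang \cite{ada} combines both devices with
memoryless BFGS directions. A node takes up to $K_g$ local steps and stops
early when its steps become small or its drift becomes large. The main result
\cite[Theorem~4.6]{ada} is an explicit $\mathcal{O}(1/T)$ bound on the
stationarity residual under a stepsize condition free of $K_g$.

The proof in \cite{ada}, which is the only one we know of, extends the
potential-function analysis of \cite{udoa}. It has two sources of length.

\noindent\textbf{Local analysis:} Descent is first proved for a surrogate
function and then converted back into a bound on an inner product. Only the
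inner product is needed, and it can be read off the steps.

\noindent\textbf{Network analysis:} The consensus and tracking errors are
squared at every iteration. This requires two separate recursions and a
potential function, with four Young parameters to be balanced. If the errors
are left unsquared and measured over the whole run, one estimate handles both
and no potential has to be built. Table~\ref{tab} compares the two proofs.

\begin{table}[ht]
\centering\small
\caption{Comparison with the existing proof}\label{tab}
\begin{tabular}{lll}
\hline
\textbf{Task}&\textbf{Proof in \cite{ada}}&\textbf{This paper}\\
\hline
Local steps&drift and surrogate descent (Lemmas 4.2, 4.3)&Lemma~\ref{local}\\
Consensus error&unrolled errors, squared recursion (Lemma 4.4)&Lemma~\ref{avg}\\
Tracking error&recursion through inner iterates (Lemma 4.5)&Lemma~\ref{avg} again\\
Objective&descent with two free parameters (Lemma 3.1)&Lemma~\ref{descent}\\
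Combination&three-term potential function&substitution\\
\hline
\end{tabular}
\end{table}

The tools that we use have a history. Measuring errors in a norm over the whole
run goes back, for gradient tracking, to Xu, Zhu, Soh, and Xie \cite{xu2015} and
to the small-gain analysis of Nedi\'c, Olshevsky, and Shi \cite{diging}. Tian,
Sun, and Scutari \cite{tian} use such sums for nonconvex problems, and Scutari
and Sun \cite{sonata} treat consensus and tracking as two instances of
perturbed averaging. The closest event-triggered analysis is that of Xu, Chen,
Shi, and Shi \cite{etdgt}. It sums a coupled $2\times2$ recursion whose matrix
depends on the stepsize, and it assumes summable thresholds and one
unpreconditioned step per round. Regarding local steps as perturbations of the
first one is familiar from \cite{scaffold,kgt}. The drift estimate in
Lemma~\ref{local} and the matrix bounds in Lemma~\ref{bfgs} are due to Wu and
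Wang \cite{ada,udoa}; both are proved here in full.

The contributions of this paper are the following.
\begin{itemize}
\item[1.] We isolate a cumulative descent lemma for event-triggered gradient
tracking (Lemma~\ref{descent}). It assumes nothing about the local
displacements and contains no stepsize.
\item[2.] We deduce \cite[Theorem~4.6 and Corollary~4.7]{ada} with no loss in
the hypotheses or constants (Theorem~\ref{main} and Corollary~\ref{complexity}).
No result of \cite{ada} or \cite{udoa} is used.
\item[3.] As by-products, we obtain convergence on a stepsize interval that is
at least eight times longer and has no explicit dependence on $n$
(Theorem~\ref{wide}), and a bound on the number of local steps that holds at
every iteration.
\end{itemize}
Section~2 lists the assumptions. Section~3 analyzes the network, and Section~4
applies that analysis to AdaDQN. Section~5 concludes.

\subsection{Notation}
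A vector $\m{u}\in\R^{np}$ has blocks $\m{u}_i\in\R^p$ with mean $\bar{\m{u}}$.
The matrix $\m{M}=\frac1n\m{1}_n\m{1}_n\tr\otimes\m{I}_p$ is the orthogonal
projector that replaces each block by the mean, and
$\m{u}_\perp=\m{u}-\m{M}\m{u}$. We write
$\nabla f(\m{x})=[\nabla f_1(\m{x}_1);\ldots;\nabla f_n(\m{x}_n)]$ and
$\m{g}^t=\nabla f(\m{x}^t)$. The norm $\|\cdot\|$ is Euclidean for vectors and
spectral for matrices. For a sequence $\m{u}=\{\m{u}^t\}$ of vectors or
scalars, let
\[
 \|\m{u}\|_T=\Big(\sum_{t=0}^{T-1}\|\m{u}^t\|^2\Big)^{1/2}.
\]
Empty sums are zero, and $0^0=1$.

\section{Problem setting}
We work under the assumptions of \cite{ada}.

\begin{assum}\label{a1}
$\underline F:=\inf F>-\infty$.
\end{assum}
\begin{assum}\label{a2}
There is $L>0$ such that every $\nabla f_i$ is $L$-Lipschitz.
\end{assum}
\begin{assum}\label{a3}
The nodes form a fixed connected undirected graph. The mixing matrix
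$\tilde{\m{W}}\in\R^{n\times n}$ is symmetric and doubly stochastic, positive
on the diagonal and on the edges, and zero elsewhere.
\end{assum}

Put $\m{W}=\tilde{\m{W}}\otimes\m{I}_p$. Then $\m{M}\m{W}=\m{W}\m{M}=\m{M}$,
$\|\m{W}-\m{I}\|\le2$, and $\sigma:=\|\m{W}-\m{M}\|<1$ by the Perron--Frobenius
theorem. With $K_c\ge1$ communication rounds per iteration, define
\[
 \rho=\sigma^{K_c},\qquad \mu=1-\rho^2,\qquad \kappa=\frac{1+\rho}{1-\rho},
\]
so that
\begin{equation}\label{ident}
 \frac1{1-\rho}=\sqrt{\frac\kappa\mu},\qquad
 \frac\rho{1-\rho}=\frac{\kappa-1}2.
\end{equation}
Stationarity of an iterate $\m{x}^t$ with gradient tracker $\m{v}^t$ is
measured by
\[
 \mathcal R^t=\|\m{v}^t\|^2+\|\m{v}^t_\perp\|^2+\|\m{x}^t_\perp\|^2.
\]

\section{A descent lemma for gradient tracking with arbitrary local updates}
\subsection{Event-triggered averaging}
Let $\{\eta_t\}$ and $\{\tau_k\}$ be nonnegative thresholds. At iteration $t$,
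the protocol \cite[Algorithm~4]{ada} maps an input $\m{z}^0\in\R^{np}$ to
$\mathcal A_t(\m{z}^0):=\m{z}^{K_c}$, where $\hat{\m{z}}^0=\m{z}^0$ and
\[
 \m{z}^{k+1}=\m{z}^k+(\m{W}-\m{I})\hat{\m{z}}^k,\qquad
 \hat{\m{z}}_i^{k+1}=
 \begin{cases}
 \m{z}_i^{k+1},&\text{if }\|\m{z}_i^{k+1}-\hat{\m{z}}_i^k\|\ge\eta_t\tau_{k+1},\\
 \hat{\m{z}}_i^k,&\text{otherwise}.
 \end{cases}
\]
Set $S=\sum_{k=0}^{K_c-1}\sigma^k\tau_{K_c-1-k}$ and $e_t=2\sqrt n\,S\eta_t$.
The next lemma is all that we need to know about communication.

\begin{lemma}\label{avg}
Suppose that Assumption~\ref{a3} holds. Let
$\m{u}^{t+1}=\mathcal A_t(\m{u}^t+\m{w}^t)$ for an arbitrary sequence $\m{w}$.
Then $\m{M}\m{u}^{t+1}=\m{M}(\m{u}^t+\m{w}^t)$, and for every $T\ge1$,
\begin{equation}\label{gain}
 \|\m{u}_\perp\|_T\le\beta_{\m{u}}+\frac{\kappa-1}2\|\m{w}\|_{T-1},
 \qquad\text{where}\quad
 \beta_{\m{u}}:=\frac{\|\m{u}^0_\perp\|+\sqrt\kappa\,\|e\|_T}{\sqrt\mu}.
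\end{equation}
\end{lemma}
\begin{proof}
One round reads
$\m{z}^{k+1}=\m{W}\m{z}^k+(\m{W}-\m{I})(\hat{\m{z}}^k-\m{z}^k)$, and the
trigger ensures $\|\hat{\m{z}}^k-\m{z}^k\|\le\sqrt n\,\eta_t\tau_k$. So the
round preserves the mean, and
$\|\m{z}^{k+1}_\perp\|\le\sigma\|\m{z}^k_\perp\|+2\sqrt n\,\eta_t\tau_k$. After
$K_c$ rounds we have
$\|\m{u}^{t+1}_\perp\|\le\rho\|\m{u}^t_\perp\|+\rho\|\m{w}^t\|+e_t$, and hence
\[
 \|\m{u}^t_\perp\|\le\rho^t\|\m{u}^0_\perp\|
 +\sum_{k=0}^{t-1}\rho^k\big(\rho\|\m{w}^{t-1-k}\|+e_{t-1-k}\big).
\]
As a sequence in $t<T$, the $k$-th summand is $\rho^k$ times a delayed copy of
$\{\rho\|\m{w}^t\|+e_t\}_{t<T-1}$. The triangle inequality for $\|\cdot\|_T$
therefore gives
\[
 \|\m{u}_\perp\|_T\le\frac{\|\m{u}^0_\perp\|}{\sqrt{1-\rho^2}}
 +\frac{\rho\|\m{w}\|_{T-1}+\|e\|_T}{1-\rho},
\]
which is \eqref{gain} by \eqref{ident}.
\end{proof}

\subsection{Cumulative descent}
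Consider gradient tracking in which node $i$ moves by some vector $\m{d}_i^t$
before it communicates:
\begin{equation}\label{gt}
 \m{x}^{t+1}=\mathcal A_t(\m{x}^t+\m{d}^t),\qquad
 \m{v}^{t+1}=\mathcal A_t(\m{v}^t+\m{g}^{t+1}-\m{g}^t),\qquad
 \m{v}^0=\m{g}^0.
\end{equation}
Over a whole run, the tracker may be treated as an exact gradient. The price is
that $L$ becomes $\kappa^2L$ and that one linear term appears, which accounts
for the initial disagreement and the thresholds.

\begin{lemma}[Cumulative descent]\label{descent}
Suppose that Assumptions~\ref{a2} and~\ref{a3} hold. For every sequence $\m{d}$
and every $T\ge1$, the iterates \eqref{gt} satisfy
\begin{equation}\label{cum}
 n\big(F(\bar{\m{x}}^T)-F(\bar{\m{x}}^0)\big)\le
 \sum_{t=0}^{T-1}\langle\m{v}^t,\m{d}^t\rangle
 +\frac{\kappa^2L}2\|\m{d}\|_T^2+B\|\m{d}\|_T,
\end{equation}
where $B=\kappa L\beta_{\m{x}}+\beta_{\m{v}}$.
\end{lemma}
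\begin{proof}
Since means are preserved, $\bar{\m{x}}^{t+1}=\bar{\m{x}}^t+\bar{\m{d}}^t$ and,
by induction, $\m{M}\m{v}^t=\m{M}\m{g}^t$. Thus
\[
 \m{1}_n\otimes\nabla F(\bar{\m{x}}^t)=\m{M}\nabla f(\m{M}\m{x}^t)
 =\m{v}^t-\m{v}^t_\perp+\m{M}\big(\nabla f(\m{M}\m{x}^t)-\m{g}^t\big),
\]
where the last term has norm at most $L\|\m{x}^t_\perp\|$. As $\nabla F$ is
$L$-Lipschitz and $n\|\bar{\m{d}}^t\|^2\le\|\m{d}^t\|^2$, we get
\[
 n\big(F(\bar{\m{x}}^{t+1})-F(\bar{\m{x}}^t)\big)\le
 \langle\m{v}^t,\m{d}^t\rangle
 +\Big(\|\m{v}^t_\perp\|+L\|\m{x}^t_\perp\|+\frac L2\|\m{d}^t\|\Big)\|\m{d}^t\|.
\]
Put $U=\|\m{d}\|_T+2\|\m{x}_\perp\|_T$. By Cauchy--Schwarz, the last terms sum
over $t<T$ to at most $(\|\m{v}_\perp\|_T+\frac L2U)\|\m{d}\|_T$.

Because $\m{x}^{t+1}-\m{x}^t=\m{M}\m{d}^t+\m{x}^{t+1}_\perp-\m{x}^t_\perp$, the
sequence $\m{w}^t=\m{g}^{t+1}-\m{g}^t$ satisfies $\|\m{w}\|_{T-1}\le LU$.
Lemma~\ref{avg}, applied to $\m{v}$ and to $\m{x}$, now gives
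\[
 \|\m{v}_\perp\|_T+\frac L2U\le\beta_{\m{v}}+\frac{\kappa L}2U,
 \qquad U\le2\beta_{\m{x}}+\kappa\|\m{d}\|_T.
\]
Inserting the second inequality in the first proves \eqref{cum}.
\end{proof}

\section{The method with adaptive local updates}
\subsection{Algorithm description}
AdaDQN \cite[Algorithm~2]{ada} is the scheme \eqref{gt} with the following
displacements. Its parameters are a stepsize $\alpha>0$, a budget $K_g\ge1$,
and positive numbers $\gamma,\varepsilon,\tilde\varepsilon,\varrho$ and
$l\le u$.

\textbf{Local steps.} Node $i$ starts from $\m{z}=\m{x}_i^t$ with the matrix
$\m{H}=\m{H}_i^t$, where $\m{H}_i^0=\m{I}_p$. A step is
\begin{equation}\label{step}
 \m{z}\leftarrow\m{z}-\alpha\m{H}\m{h}(\m{z}),\qquad
 \m{h}(\m{z})=\m{v}_i^t+\nabla f_i(\m{z})-\m{g}_i^t.
\end{equation}
The node takes up to $K_g-1$ \emph{optional} steps, for as long as the tests
\begin{equation}\label{test}
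 \alpha\|\m{H}\m{h}(\m{z})\|\ge
 \max\big\{\varepsilon\|\m{x}_i^t-(\m{W}\m{x}^t)_i\|,\tilde\varepsilon\big\},
 \qquad \|\m{z}-\m{x}_i^t\|\le\gamma\alpha\|\m{v}_i^t\|
\end{equation}
both hold before the step. It then takes one \emph{mandatory} step and sets
$\m{d}_i^t=\m{z}-\m{x}_i^t$. Let $m_i^t\ge1$ be the total number of its steps.
In \cite{ada} the tracker is incremented after every step; those increments
telescope to \eqref{step} and \eqref{gt}.

\textbf{Memoryless BFGS matrices.} For $\m{s}\tr\m{y}>0$ let
\[
 \m{H}(\m{s},\m{y})=\frac{\m{s}\tr\m{y}}{\|\m{y}\|^2}\m{I}_p
 -\frac{\m{s}\m{y}\tr+\m{y}\m{s}\tr}{\|\m{y}\|^2}
 +\frac{2\m{s}\m{s}\tr}{\m{s}\tr\m{y}}.
\]
An update uses the difference $\m{s}$ of two points, the corresponding
difference $\m{q}$ of $\nabla f_i$, and a candidate $\check{\m{y}}$. It returns
$\m{I}_p$ if $\m{s}=\m{0}$. It returns $\m{H}(\m{s},\check{\m{y}})$ if
$\m{s}\tr\check{\m{y}}>0$ and the spectrum of this matrix lies in $[l,u]$.
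Otherwise it returns $\m{H}(\m{s},\m{y})$ with
\[
 \m{y}=\m{q}+\big(\varrho+\max\{-\m{s}\tr\m{q}/\|\m{s}\|^2,0\}\big)\m{s}.
\]
After an optional step, $\m{H}$ is updated with $\m{s}$ equal to that step and
$\check{\m{y}}=\m{q}$. The matrix $\m{H}_i^{t+1}$ uses
$\m{s}=\m{x}_i^{t+1}-\m{x}_i^t$ and $\check{\m{y}}=\m{v}_i^{t+1}-\m{v}_i^t$.
As in \cite{ada}, set
\[
 \psi=\min\Big\{1,l,\frac{\varrho}{2(2L+\varrho)^2}\Big\},\qquad
 \Psi=\max\Big\{1,u,\frac2\varrho\Big\},\qquad \Gamma=\gamma+4\Psi.
\]

\begin{lemma}\label{bfgs}
Under Assumption~\ref{a2}, every matrix used by AdaDQN satisfies
$\psi\m{I}_p\preceq\m{H}\preceq\Psi\m{I}_p$.
\end{lemma}
\begin{proof}
Only the last case of the update needs an argument. There
$\m{s}\tr\m{y}\ge\varrho\|\m{s}\|^2$, and $\|\m{q}\|\le L\|\m{s}\|$ gives
$\|\m{y}\|\le(2L+\varrho)\|\m{s}\|$. With $a=\m{s}\tr\m{y}/\|\m{y}\|^2$ and
$\m{r}=\m{s}-\frac a2\m{y}$, completing the square yields
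\[
 \m{H}(\m{s},\m{y})=a\Big(\m{I}_p-\frac{\m{y}\m{y}\tr}{2\|\m{y}\|^2}\Big)
 +\frac{2\m{r}\m{r}\tr}{\m{s}\tr\m{y}},\qquad
 \frac{2\|\m{r}\|^2}{\m{s}\tr\m{y}}=\frac{2\|\m{s}\|^2}{\m{s}\tr\m{y}}-\frac{3a}2.
\]
So the eigenvalues lie between $a/2\ge\psi$ and
$2\|\m{s}\|^2/\m{s}\tr\m{y}\le\Psi$.
\end{proof}

\subsection{Convergence analysis for AdaDQN}
Lemma~\ref{descent} involves a displacement only through its length and its
inner product with the tracker. We estimate both at once.

\begin{lemma}\label{local}
Suppose that Assumption~\ref{a2} holds and $\alpha\le\psi/(2\Gamma^2L)$. Then
\begin{equation}\label{loc}
 \|\m{d}_i^t\|\le\Gamma\alpha\|\m{v}_i^t\|,\qquad
 \langle\m{v}_i^t,\m{d}_i^t\rangle\le
 -m_i^t\,\alpha\Big(\psi-\frac{\alpha\Gamma^2L}4\Big)\|\m{v}_i^t\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal B$ be the closed ball with center $\m{x}_i^t$ and radius
$\Gamma\alpha\|\m{v}_i^t\|$. For $\m{z}\in\mathcal B$ we have
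$\|\m{h}(\m{z})-\m{v}_i^t\|\le\alpha\Gamma L\|\m{v}_i^t\|\le\|\m{v}_i^t\|$. By
Lemma~\ref{bfgs}, a step $\m{s}=-\alpha\m{H}\m{h}(\m{z})$ from such a point
satisfies
\[
 \|\m{s}\|\le2\Psi\alpha\|\m{v}_i^t\|,\qquad
 \langle\m{v}_i^t,\m{s}\rangle\le
 -\alpha(\psi-\Psi\alpha\Gamma L)\|\m{v}_i^t\|^2.
\]
The initial point and all points that pass \eqref{test} are within
$\gamma\alpha\|\m{v}_i^t\|$ of $\m{x}_i^t$, and at most two more points follow
them. Since $\Gamma=\gamma+4\Psi$, using the first estimate twice shows that
the whole path lies in $\mathcal B$. Now sum the second estimate over the
$m_i^t$ steps and use $\Psi\le\Gamma/4$.
\end{proof}

Fix $T\ge1$ and put
\[
 \Delta=F(\bar{\m{x}}^0)-\underline F,\qquad V=\|\m{v}\|_T,\qquad
 D=\Gamma\alpha V.
\]
For $\alpha\le\psi/(2\Gamma^2L)$, Lemma~\ref{local} with $m_i^t\ge1$ gives
$\|\m{d}\|_T\le D$ and
$\sum_{t<T}\langle\m{v}^t,\m{d}^t\rangle\le-\alpha\psi V^2+\frac14LD^2$.
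Substituting these in \eqref{cum} and using $\kappa\ge1$, we obtain
\begin{equation}\label{master}
 \alpha\psi V^2\le n\Delta+\tfrac34\kappa^2LD^2+BD.
\end{equation}
This is a quadratic inequality in the single unknown $V$, and $K_g$ does not
occur in it. Orthogonality and Lemma~\ref{avg} bound the rest of the residual:
\begin{equation}\label{rest}
 \|\m{v}_\perp\|_T\le V,\qquad
 \|\m{x}_\perp\|_T\le\beta_{\m{x}}+\frac{\kappa-1}2D.
\end{equation}
The rate follows at once.

\begin{theorem}\label{wide}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold and
$\alpha\le\psi/(2\kappa^2\Gamma^2L)$. Then for all $K_g\ge1$ and $T\ge1$,
AdaDQN satisfies
\[
 \sum_{t=0}^{T-1}\mathcal R^t\le2\beta_{\m{x}}^2
 +(8+2\kappa^2\Gamma^2\alpha^2)
 \Big(\frac{n\Delta}{\alpha\psi}+\frac{\Gamma^2B^2}{\psi^2}\Big).
\]
If $\sum_t\eta_t^2<\infty$, the right side is bounded in $T$, so
$\mathcal R^t\to0$ and $\min_{t<T}\mathcal R^t=\mathcal{O}(1/T)$.
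\end{theorem}
\begin{proof}
In \eqref{master} we have $\frac34\kappa^2LD^2\le\frac12\alpha\psi V^2$ and
$BD\le\frac14\alpha\psi V^2+\alpha\Gamma^2B^2/\psi$. Hence
$V^2\le4n\Delta/(\alpha\psi)+4\Gamma^2B^2/\psi^2$. By \eqref{rest},
$\sum_{t<T}\mathcal R^t\le2V^2+2\beta_{\m{x}}^2+\frac12\kappa^2D^2$.
\end{proof}

The same two displays imply the theorem of Wu and Wang with its exact
constants. In our notation these are
\begin{gather*}
 \Cn=L+\frac{2L^2}{n\mu}+\frac{288(1+\rho^2)L^2}{n\mu^3}
 +\frac{2n\rho^2(1+\rho^2)}{\mu}+\frac7{24}n\rho^2\mu,\\
 C_f=\frac\alpha n\Big[\frac\psi4-\alpha\Big(\frac{L\Psi^2}8+\Gamma^2\Cn\Big)\Big],
 \qquad C_x=\frac{\mu(3-2\rho^2)}8,\qquad
 C_v=\frac{\mu^3}{1152(1+\rho^2)L^2},\\
 \omega=\frac{\mu^2}{288(1+\rho^2)L^2},\qquad
 \theta_1=\frac{8(1+\rho^2)}\mu nS^2,\qquad
 \theta_2=\frac{\mu(1+3\rho^2L^2)}{24L^2}nS^2,
\end{gather*}
and $\widehat C=\min\{C_f,C_x,C_v\}$. The numerator
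$P(\m{x}^0,\m{v}^0)-\underline F+\Theta_T$ of their bound equals $\Delta+N_T$,
where
\[
 N_T=\|\m{x}^0_\perp\|^2+\omega\|\m{v}^0_\perp\|^2
 +(\theta_1+\theta_2)\sum_{t=0}^{T-1}\eta_t^2.
\]

\begin{theorem}[{Wu and Wang \cite[Theorem~4.6]{ada}}]\label{main}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold, $\sum_t\eta_t^2<\infty$, and
\begin{equation}\label{size}
 \alpha\le\min\Big\{\frac1{2\Gamma L},\ \frac\psi{L\Psi^2},\
 \frac\psi{16\Gamma^2\Cn}\Big\}.
\end{equation}
Then $\widehat C>0$, and for all $K_g\ge1$ and $T\ge1$, AdaDQN satisfies
\[
 \min_{0\le t<T}\mathcal R^t\le\frac1T\sum_{t=0}^{T-1}\mathcal R^t
 \le\frac{\Delta+N_T}{\widehat C\,T}.
\]
\end{theorem}
\begin{proof}
Only a comparison of constants remains. Condition \eqref{size} gives
$\frac{\alpha\psi}{16n}\le C_f\le\frac{\alpha\psi}{4n}$, so $\widehat C>0$.
From $\kappa\mu=(1+\rho)^2\le2(1+\rho^2)\le4$ we get
$36\kappa^2L^2\le1/\omega$ and, by the AM--GM inequality and \eqref{ident},
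\begin{equation}\label{net}
 \Cn\ge L+\frac1{n\mu\omega}+n\rho^2\kappa
 \ge L+\frac{\kappa-1}{\sqrt\omega}
 \ge L+6\kappa(\kappa-1)L\ge\kappa^2L.
\end{equation}
In particular $\alpha\le\psi/(2\Gamma^2L)$, so \eqref{master} and \eqref{rest}
apply. Write $N=N_T$ and $G=\alpha\psi V^2/n$. Then
\begin{equation}\label{two}
 \Cn D^2\le\frac{nG}{16},\qquad
 \mu(\beta_{\m{x}}^2+\omega\beta_{\m{v}}^2)\le2N.
\end{equation}
The first inequality follows from \eqref{size}. The second follows from the
definition in \eqref{gain}, because
$\kappa e_t^2\le\theta_1\eta_t^2$ and $\omega\theta_1\le\theta_2$.

By Cauchy--Schwarz, \eqref{two}, and \eqref{net},
\[
 B^2\le\Big(\kappa^2L^2+\frac1\omega\Big)
 (\beta_{\m{x}}^2+\omega\beta_{\m{v}}^2)
 \le\frac{37N}{18\mu\omega}\le\frac94\,n\,\Cn N.
\]
Hence $BD/n\le\frac38\sqrt{NG}\le\frac18N+\frac9{32}G$, while
$\frac34\kappa^2LD^2/n\le\frac3{64}G$. Since $\frac9{32}+\frac3{64}<\frac13$,
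\eqref{master} yields
\begin{equation}\label{G}
 \tfrac23G\le\Delta+\tfrac18N.
\end{equation}
Next, \eqref{rest}, \eqref{ident}, \eqref{net}, and \eqref{two} give
\[
 \sqrt\mu\,\|\m{x}_\perp\|_T\le\sqrt\mu\,\beta_{\m{x}}+\rho\sqrt\kappa\,D
 \le\sqrt{2N}+\tfrac14\sqrt G.
\]
With $C_x\le\frac38\mu$ and $(a+b)^2\le\frac76a^2+7b^2$, this implies
$C_x\|\m{x}_\perp\|_T^2\le\frac78N+\frac16G$. Therefore, by \eqref{G},
\[
 \widehat C\sum_{t=0}^{T-1}\mathcal R^t\le2C_fV^2+C_x\|\m{x}_\perp\|_T^2
 \le\tfrac12G+\tfrac78N+\tfrac16G\le\Delta+N.\qedhere
\]
\end{proof}

\begin{remark}
By \eqref{net}, the bound \eqref{size} is at most one eighth of the stepsize
bound in Theorem~\ref{wide}. For fixed $\rho>0$ it also tends to zero like
$1/n$, whereas the bound in Theorem~\ref{wide} stays constant.
\end{remark}

The first $T$ iterations use
$\mathcal G_{\rm Ada}(T)=n+\sum_{t<T}\sum_im_i^t$ local gradient evaluations.
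The two estimates of Lemma~\ref{local} also bound this count.

\begin{corollary}[Gradient complexity]\label{complexity}
Under the hypotheses of Lemma~\ref{local}, $m_i^t\le2\Gamma/\psi$ for all $i$
and $t$. Under those of Theorem~\ref{main},
\begin{equation}\label{count}
 \mathcal G_{\rm Ada}(T)\le n+\min\Big\{\frac{2\Gamma}\psi nT,\;
 nT+\frac{\Gamma\Psi^2}\psi\cdot
 \frac{\alpha^2(\Delta+N_T)}{C_f\tilde\varepsilon^2}\Big\},
\end{equation}
and $\min_{t<T}\mathcal R^t\le\delta$ as soon as
$T\ge(\Delta+N_\infty)/(\widehat C\delta)$.
\end{corollary}
\begin{proof}
If $\alpha\Psi\|\m{v}_i^t\|<\tilde\varepsilon$, the first test in \eqref{test}
fails immediately and $m_i^t=1$. Otherwise $\m{v}_i^t\ne\m{0}$, and \eqref{loc}
gives
\[
 \tfrac12m_i^t\alpha\psi\|\m{v}_i^t\|^2\le-\langle\m{v}_i^t,\m{d}_i^t\rangle
 \le\Gamma\alpha\|\m{v}_i^t\|^2.
\]
So in both cases $m_i^t\le2\Gamma/\psi$ and
$m_i^t-1\le(2\Gamma/\psi)\,\alpha^2\Psi^2\|\m{v}_i^t\|^2/\tilde\varepsilon^2$.
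Sum over $i$ and $t$, and use $2C_fV^2\le\frac12G\le\Delta+N_T$ from \eqref{G},
to get \eqref{count}. The last assertion follows from Theorem~\ref{main}.
\end{proof}

\begin{remark}
The second bound in \eqref{count} is that of \cite[Corollary~4.7]{ada}, with
$\Gamma\Psi^2/\psi$ in place of the larger constant
$C_{\rm loc}=\Psi^2(\Gamma+\frac L2\Gamma^2\alpha)/(\psi-\frac L2\alpha\Psi^2)$.
If $\widehat C$ and $\Delta+N_\infty$ are treated as constants, as they are in
\cite{ada}, it gives the complexity
$\mathcal{O}(n/\delta+n\alpha\tilde\varepsilon^{-2})$. The first bound gives
$\mathcal{O}(n/\delta)$ uniformly in $\tilde\varepsilon$.
\end{remark}

\section{Conclusions}
The convergence of AdaDQN rests on two independent facts. The network satisfies
a cumulative descent lemma with constant $\kappa^2L$, whatever the nodes do
between exchanges. The drift test confines each node to a ball in which every
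step points against its initial tracker. Together they give one quadratic
inequality, from which the theorem of \cite{ada} follows with its original
constants. They also explain why the budget does not affect the stepsize: in
the admissible range no node takes more than $2\Gamma/\psi$ steps, so all
larger budgets generate the same iterates.

\begin{thebibliography}{99}
\bibitem{next}
P.~Di Lorenzo and G.~Scutari, ``NEXT: In-network nonconvex optimization,''
\emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~2, pp.~120--136, 2016.

\bibitem{scaffold}
S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~Reddi, S.~Stich, and A.~T. Suresh,
``SCAFFOLD: Stochastic controlled averaging for federated learning,''
in \emph{Proc. ICML}, 2020.

\bibitem{kgt}
Y.~Liu, T.~Lin, A.~Koloskova, and S.~U. Stich, ``Decentralized gradient
tracking with local steps,'' arXiv:2301.01313, 2023.

\bibitem{diging}
A.~Nedi\'c, A.~Olshevsky, and W.~Shi, ``Achieving geometric convergence for
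distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.},
vol.~27, pp.~2597--2633, 2017.

\bibitem{lugt}
E.~D.~H. Nguyen, S.~A. Alghunaim, K.~Yuan, and C.~A. Uribe, ``On the
performance of gradient tracking with local updates,'' arXiv:2210.04757, 2022.

\bibitem{sonata}
G.~Scutari and Y.~Sun, ``Distributed nonconvex constrained optimization over
time-varying digraphs,'' \emph{Math. Program.}, vol.~176, pp.~497--544, 2019.

\bibitem{tian}
Y.~Tian, Y.~Sun, and G.~Scutari, ``Achieving linear convergence in distributed
asynchronous multi-agent optimization,'' arXiv:1803.10359, 2018.

\bibitem{udoa}
H.~Wu and L.~Wang, ``A unified algorithm for nonconvex decentralized nonlinear
optimization,'' arXiv:2511.19182, 2025.

\bibitem{ada}
H.~Wu and L.~Wang, ``An adaptive decentralized quasi-Newton method with
stepsizes independent of the local-update budget,'' arXiv:2606.09070, 2026.

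\bibitem{xu2015}
J.~Xu, S.~Zhu, Y.~C. Soh, and L.~Xie, ``Augmented distributed gradient methods
for multi-agent optimization under uncoordinated constant stepsizes,''
in \emph{Proc. 54th IEEE Conf. Decision and Control}, 2015, pp.~2055--2060.

\bibitem{etdgt}
X.~Xu, X.~Chen, D.~Shi, and L.~Shi, ``Event-triggered dual gradient tracking
for distributed resource allocation,'' arXiv:2511.13362, 2025.
\end{thebibliography}
\end{document}
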